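\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\Pobs}{P_{\rm obs}}
\newcommand{\Ppred}{P_{\rm pred}}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\dist}{dist}

\title{Pairwise Copulas and the Well-Posedness of\\ Iterative Data-Consistent Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative data-consistent inversion (iDCI) fits a probability measure to several separately observed push-forward distributions.
When the experiments together have more outputs than the model has parameters, their joint law is singular, no joint copula density exists, and the quantitative theory of multi-marginal proportional fitting does not apply.
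We show that the copulas of \emph{pairs} of experiments are enough.
If these have uniformly integrable densities and a two-sided predictability condition holds, then the iDCI solution has bounded factors, the algorithm converges geometrically in the uniform norm of the log-density, and the solution is Lipschitz in the data.
Moreover, the copula transformation left after iDCI is, up to a constant determined by the pairwise copulas, as small as any reweighting of the marginals could make it.
The hypothesis on the copulas holds for any number of quantity-of-interest maps that are pairwise transversal almost everywhere, once an output set of arbitrarily small probability is censored.
The estimates tolerate inconsistent data, and they give error bounds for the sample-based algorithm in which the joint output dimension does not appear.
\end{abstract}

\section{Introduction}

Data-consistent inversion (DCI) reweights an initial measure on model parameters until its push-forward through a quantity-of-interest (QoI) map equals an observed measure. Existence, uniqueness and total-variation stability were established in~\cite{BJW18}.
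If the data come from $k$ separate experiments, only $k$ marginal laws are observed. Iterative DCI (iDCI) then cycles through the $k$ corresponding updates~\cite{JBW26}.
The same iteration is known as iterative proportional fitting~\cite{Csiszar75}, as the multi-marginal Sinkhorn algorithm~\cite{Carlier22}, and in tomography as MENT~\cite{Minerbo79}.

Butler, Jiang, Silva, Hakula and Wildey~\cite{BJS26} showed that the iDCI and DCI solutions differ by a ratio of copula densities.
Their work raises three questions.
Their argument uses a product form of the iDCI solution and assumes predictability for the final copula update; when do these hold?
They observe numerically that the geometry of the QoI maps controls the copula transformation, and ask how.
Finally, iDCI is meant to avoid high-dimensional density estimation; do the errors of its many low-dimensional updates stay under control?

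The closest earlier results require a joint density.
For $k=2$ there is an extensive theory~\cite{FL89,BLN94,Rusch95}.
For $k\ge3$, Carlier and Laborde~\cite{CL20} proved Lipschitz stability, Di Marino and Gerolin~\cite{DG20} proved convergence, and Carlier~\cite{Carlier22} proved a geometric rate.
All three assume that the predicted law of \emph{all} the outputs has a density, bounded above and below, with respect to a product measure.
This fails for $k$ smooth scalar QoI with nonvanishing gradients as soon as $k$ exceeds the number of parameters, which must eventually happen under the progressive enrichment proposed in~\cite{BJS26}.
For singular joint laws even the product form can fail~\cite{BL92,RT93}.
Convergence for general push-forward constraints is studied in~\cite{SE26} and in the corrected version of~\cite{JBW26}, which assumes an entropy condition on the iterates.
We know of no earlier general result for singular joint laws on infinite spaces that gives bounded factors, a geometric rate or Lipschitz stability.

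This paper answers the three questions under a hypothesis on the copulas of two experiments at a time, together with two-sided predictability. We prove:
\begin{itemize}
\item existence of bounded factors, geometric convergence of iDCI, and matching upper and lower bounds for the copula transformation (Theorem~\ref{thm:main});
\item that pairwise transversality of the QoI maps gives the hypothesis after an arbitrarily small censoring (Corollary~\ref{cor:geometry});
\item that errors in the updates do not accumulate, and that the solution is Lipschitz in the data (Theorems~\ref{thm:inexact} and~\ref{thm:stability});
\item a uniform bound on the error of every weight computed by the sample-based algorithm (Theorem~\ref{thm:samples}).
\end{itemize}

The idea that pairs might suffice comes from linear additive regression, where backfitting is analyzed through compactness of pairwise conditional expectations~\cite{BF85,MLN99}.
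Lemma~\ref{lem:linear} is in that tradition.
Deducing a rate from a residual bound is the method of Luo and Tseng~\cite{LT92}.
The new step is the global nonlinear bound of Proposition~\ref{prop:apriori}, which replaces the lower bound on the joint density used in earlier work.

Section~\ref{sec:background} fixes notation and hypotheses.
Section~\ref{sec:main} proves the main theorem.
Section~\ref{sec:approx} treats perturbed updates, perturbed data and unbounded density ratios, and Section~\ref{sec:comp} treats finite samples.
Examples and counterexamples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} states what remains open.

\section{Background on iDCI and Pairwise Copulas}\label{sec:background}

\subsection{Notation and the iDCI Iteration}

Let $\Lambda$ and $\mathcal D_1,\dots,\mathcal D_k$ be standard Borel spaces, with $k\ge2$.
Let $\phi_i:\Lambda\to\mathcal D_i$ be measurable QoI maps, and put $\phi=(\phi_1,\dots,\phi_k)$.
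We are given an initial probability measure $P^0$ on $\Lambda$ and observed probability measures $\mu_i$ on $\mathcal D_i$.
A measure $P\ll P^0$ is \emph{feasible} if $P\circ\phi_i^{-1}=\mu_i$ for all $i$.
The \emph{iDCI solution} $P^\infty$ is the feasible measure that minimizes $\KL(\cdot\|P^0)$.
The iDCI iterates are
\[
P^n=\frac{d\mu_i}{d(P^{n-1}\circ\phi_i^{-1})}(\phi_i)\;P^{n-1},\qquad i=i(n)\equiv n \pmod k .
\]

Let $\Ppred=P^0\circ\phi^{-1}$, and let $\Pobs$ be a joint law with marginals $\mu_i$ that is equivalent to $\Ppred$.
The natural choice is the push-forward of the data-generating distribution.
However, any choice that satisfies our hypotheses will do, and it need not be known, because the algorithm uses only its marginals.
Put
\[
h=\log\frac{d\Pobs}{d\Ppred}(\phi),\qquad Q=e^hP^0 .
\]
Thus $Q$ is the DCI solution for the joint data.

All norms $\|\cdot\|_q$ refer to $Q$, and $E_i$ is conditional expectation under $Q$ given $\phi_i$.
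We identify a function on $\mathcal D_i$ with its composition with $\phi_i$.
For a tuple $g=(g_1,\dots,g_k)$ of such functions, write
\[
Sg=\sum_i g_i,\qquad \|g\|_q=\sum_i\|g_i\|_q,\qquad \Sigma=\{Sg:\|g\|_\infty<\infty\}.
\]
In terms of $\psi^n=\log(dP^n/dQ)$, the iteration is
\begin{equation}\label{eq:iteration}
\psi^n=U_{i(n)}\psi^{n-1},\qquad U_i\psi=\psi-\log E_ie^{\psi},
\end{equation}
started at $\psi^0=-h$. Each $U_i$ is $2$-Lipschitz on $L^\infty$.

Suppose that $g$ is integrable and $e^{Sg}P^0$ is feasible. Then every feasible $P$ satisfies
\begin{equation}\label{eq:pythagoras}
\KL(P\|P^0)=\KL(P\|e^{Sg}P^0)+\sum_i\int g_i\,d\mu_i ,
\end{equation}
so $P^\infty=e^{Sg}P^0$.
We call $dQ/dP^\infty$ the \emph{copula transformation}.
When joint densities exist, it is the ratio $c_{\rm obs}/c_\infty$ of~\cite{BJS26}.

\subsection{Pairwise Copulas and the Hypotheses}

For $i\ne j$, let $c_{ij}$ be the density of $Q\circ(\phi_i,\phi_j)^{-1}$ with respect to $\mu_i\otimes\mu_j$, when it exists.
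For scalar QoI with continuous marginals, this is the copula density of the pair, evaluated at the marginal distribution functions.
Our hypotheses are the following.

\begin{itemize}
\item[(A1)] \emph{Two-sided predictability:} $\|h\|_\infty\le H$.
\item[(A2)] \emph{Uniformly integrable pairwise copulas:} all $c_{ij}$ exist, and there is a function $\theta$ with $\theta(t)\to0$ as $t\to\infty$ such that
\[
\int\bigl(c_{ij}(x,y)-t\bigr)^+\,d\mu_j(y)\le\theta(t)\qquad\text{for $\mu_i$-a.e.\ $x$, all $t\ge0$ and all $i\ne j$.}
\]
\end{itemize}

Bounded $c_{ij}$ satisfy (A2). No lower bound on $c_{ij}$ is imposed, and the joint law of any three outputs may be singular.
The setting of~\cite{Carlier22} is the special case $\Pobs=\mu_1\otimes\dots\otimes\mu_k$.
If $f$ is a bounded function of $\phi_j$ and $i\neq j$, then (A2) gives
\begin{equation}\label{eq:smoothing}
\bigl\|E_i|f|\bigr\|_\infty\le t\|f\|_1+\theta(t)\|f\|_\infty .
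\end{equation}

Let $\N=\{g:\|g\|_2<\infty,\ Sg=0\}$ be the space of \emph{relations} among the experiments.
Let $\Gamma$ be a constant such that every $G\in\Sigma$ can be written as $G=Sg$ with $g$ bounded and
\[
\|g\|_2\le\Gamma\|G\|_2 .
\]
We call such a $g$ an \emph{economical decomposition} of $G$.
Lemma~\ref{lem:linear} shows that a finite $\Gamma$ always exists under (A2).
Since $\|Sg\|_2^2=\sum_{i,j}\int g_ig_j\,dQ$, it depends only on the pairwise laws.

Suppose that $Q$ is replaced by a probability measure $wQ$ with $A^{-1}\le w\le A$. Each $c_{ij}$ grows by a factor of at most $A^3$, so we may replace
\begin{equation}\label{eq:change}
\theta(t)\ \text{ by }\ A^4\theta(t/A^3)\qquad\text{and}\qquad \Gamma\ \text{ by }\ A\Gamma .
\end{equation}
Under (A1), therefore, (A2) can be checked on the \emph{predicted} pairwise copulas, before any data are collected.

Below, $C$ denotes constants that depend only on $k$, $\theta$ and $\Gamma$.
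A subscript, as in $C_H$, indicates one further dependence.
Rates $\rho\in(0,1)$ depend only on $k,\theta,\Gamma$ and $H$.

\section{Pairwise Copulas and the iDCI Solution}\label{sec:main}

\begin{theorem}[Pairwise copulas control iDCI]\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] The iDCI solution factors as $P^\infty=e^{Sg}P^0$ with $\|g\|_\infty\le CH$.
\item[(ii)] The iterates satisfy $\|\log(dP^n/dP^\infty)\|_\infty\le C_H\rho^n$ for all $n\ge0$.
\item[(iii)] The copula transformation satisfies
\begin{equation}\label{eq:quasi}
\dist_{L^\infty}(h,\Sigma)\le\Bigl\|\log\frac{dQ}{dP^\infty}\Bigr\|_\infty\le C\,\dist_{L^\infty}(h,\Sigma),
\end{equation}
and the copula discrepancy satisfies
\begin{equation}\label{eq:quasiKL}
C_H^{-1}\dist_{L^2}(h,\Sigma)^2\le\KL\bigl(\Pobs\,\|\,P^\infty\circ\phi^{-1}\bigr)\le C_H\dist_{L^2}(h,\Sigma)^2 .
\end{equation}
\end{enumerate}
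\end{theorem}

There is no smallness assumption on $H$, and the constant in~\eqref{eq:quasi} does not depend on the initial measure.
Part (i) supplies both the product form and the predictability of the final update used in~\cite{BJS26}.
Part (iii) separates two roles of the geometry.
The level sets of the QoI determine $\Sigma$, and hence the part of the DCI update that no marginal reweighting can reproduce.
The pairwise copulas bound the factor by which iDCI can exceed that unavoidable amount.
The next three subsections give the proof, and (A2) is assumed throughout them.

\subsection{Recovering an Additive Function from its Marginals}

\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item[(a)] The space $\N$ is finite-dimensional and consists of bounded tuples, and a finite $\Gamma$ exists. Every economical decomposition $g$ of $G\in\Sigma$ satisfies $\|g\|_\infty\le C\|G\|_\infty$.
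\item[(b)] If $\|\psi\|_\infty,\|\psi'\|_\infty\le m$ and $\psi-\psi'\in\Sigma$, then
\[
\|\psi-\psi'\|_q\le C_m\sum_i\bigl\|E_ie^\psi-E_ie^{\psi'}\bigr\|_q,\qquad 1\le q\le\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a weight $w$ with $A^{-1}\le w\le A$, define an operator on tuples by
\[
(T_wg)_i=\frac{E_i(w\,Sg)}{E_iw}=g_i+\sum_{j\ne i}\frac{E_i(wg_j)}{E_iw}.
\]
The $(i,j)$ term is an integral operator whose kernel lies between $0$ and $A^2c_{ij}$.
Cut these kernels at height $A^2t$. This gives $T_w=I+K+R$, where $K$ has bounded kernels, and the kernels of $R$ have row and column integrals at most $A^2\theta(t)$.
By the Schur test,
\[
\|Kg\|_\infty\le kA^2t\,\|g\|_1,\qquad \|Rg\|_q\le kA^2\theta(t)\|g\|_q\quad(1\le q\le\infty).
\]
Choose $t$ with $kA^2\theta(t)\le1/2$.
Then $I+R$ is inverted on every $L^q$ by the same Neumann series, and $g=(I+R)^{-1}(T_wg-Kg)$. Hence every integrable $g$ satisfies
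\begin{equation}\label{eq:regularity}
\|g\|_\infty\le2\|T_wg\|_\infty+C_A\|g\|_1 .
\end{equation}

(a) On the Hilbert space of square-integrable tuples, $T_1=S^*S$.
Letting $t\to\infty$ shows that $T_1-I$ is a norm limit of Hilbert--Schmidt operators, so it is compact.
Therefore $\N=\ker T_1$ is finite-dimensional, $T_1$ has range $\N^\perp$, and $S$ is bounded below on $\N^\perp$.
By~\eqref{eq:regularity}, the elements of $\N$ are bounded.
Projecting a bounded tuple onto $\N^\perp$ thus leaves it bounded, and a finite $\Gamma$ exists.
The last assertion is~\eqref{eq:regularity} with $w=1$.

(b) Put $G=\psi-\psi'$, $w=\int_0^1e^{\psi'+sG}\,ds$ and $A=e^m$, so that $e^\psi-e^{\psi'}=wG$.
Let $g$ be an economical decomposition of $G$, and let $b=T_wg$, which depends only on $G$ and $w$.
It suffices to prove $\|G\|_q\le C_A\|b\|_q$. We do so for this $w$ and every $G\in\Sigma$.
First,
\[
A^{-1}\|G\|_2^2\le\int wG^2\,dQ=\sum_i\int g_i\,E_i(wG)\,dQ\le A\Gamma\|G\|_2\|b\|_2 .
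\]
Thus $\|g\|_1\le\Gamma\|G\|_2\le A^2\Gamma^2\|b\|_2$, and~\eqref{eq:regularity} gives the case $q=\infty$.
For general $q$, put $g'=(I+R)^{-1}b$.
This tuple is bounded, $\|g'\|_q\le2\|b\|_q$, and $T_w(g-g')=-Kg'$.
The case $q=\infty$, applied to $G-Sg'$, gives $\|G-Sg'\|_\infty\le C_A\|g'\|_1\le C_A\|b\|_q$.
The claim follows from the triangle inequality.
\end{proof}

\subsection{A Uniform Bound on the Iterates}

Entropy controls the iterates only in $L^1$.
To reach $L^\infty$ we use two epochs.
In the first, Jensen's inequality bounds each factor from above by conditional means of the other factors, and these means involve only pairs.
In the second, the upper bounds yield lower bounds.

\begin{proposition}\label{prop:apriori}
Start~\eqref{eq:iteration} from any function $\psi^0$ with $\|\psi^0\|_\infty\le H$. Then $\|\psi^n\|_\infty\le C(1+H)$ for all $n$.
\end{proposition}

\begin{proof}
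Let $J(\psi)=\int(e^\psi-\psi)\,dQ$. Since $e^x-x\ge|x|$, we have $J(\psi)\ge\|\psi\|_1$.
The increment $\delta_n=\psi^n-\psi^{n-1}$ satisfies $e^{-\delta_n}=E_{i(n)}e^{\psi^{n-1}}$, so
\begin{equation}\label{eq:descent}
J(\psi^{n-1})-J(\psi^n)=\int(e^{-\delta_n}-1+\delta_n)\,dQ\ge0 .
\end{equation}
Also $J(\psi^1)=1-\int\psi^1dQ\le1+2H$.
Hence $G^n=\psi^n-\psi^0\in\Sigma$ satisfies $\|G^n\|_1\le3(1+H)$ for all $n$.

Fix $n$, put $m=\|G^n\|_\infty+1+H$, and take an economical decomposition $g$ of $G^n$.
By Lemma~\ref{lem:linear}(a) and the inequality $\|G^n\|_2^2\le\|G^n\|_\infty\|G^n\|_1$,
\begin{equation}\label{eq:window}
\|g\|_\infty\le Cm,\qquad \|g\|_1\le C\sqrt{m(1+H)} .
\end{equation}
Follow this decomposition through the next $2k$ steps, adding each increment to the component being updated.
A step with index $i$ replaces $g_i$ by
\begin{equation}\label{eq:component}
g_i^{\rm new}=-\log E_i\exp\Bigl(\psi^0+\sum_{j\ne i}g_j\Bigr).
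\end{equation}
It raises $\|g\|_\infty$ to at most $2\|g\|_\infty+H$, and it raises $\|g\|_1$ by at most $6(1+H)$.
So~\eqref{eq:window} holds throughout these $2k$ steps, with a larger $C$.

By Jensen's inequality and~\eqref{eq:smoothing}, each of these steps gives
\[
g_i^{\rm new}\le H+\sum_{j\ne i}E_i|g_j|\le a:=H+C\theta(t)\,m+Ct\sqrt{m(1+H)} ,
\]
where $C$ does not depend on $t$.
From the $k$th step on, all components are therefore at most $a$.
In each of the last $k$ steps, \eqref{eq:component} then also gives $g_i^{\rm new}\ge-H-(k-1)a\ge-ka$.
Consequently $\|G^{n+2k}\|_\infty\le k^2a$.

Choose $t$ with $k^2C\theta(t)\le1/4$, and apply Young's inequality to the square root. We obtain
\[
\|G^{n+2k}\|_\infty\le\tfrac12\|G^n\|_\infty+C(1+H).
\]
Since $G^0=0$, the claim follows for multiples of $2k$. The remaining $n$ are covered by~\eqref{eq:window}.
\end{proof}

\subsection{Geometric Convergence and the Size of the Copula Transformation}

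\begin{proposition}\label{prop:rate}
Let $\|\psi^0\|_\infty\le H$. There is a unique $\psi^\infty\in\psi^0+\Sigma$ with $E_ie^{\psi^\infty}=1$ for all $i$. It satisfies $\|\psi^\infty\|_\infty\le C(1+H)$ and
\[
\|\psi^n-\psi^\infty\|_\infty\le C_H\rho^n\|\psi^0-\psi^\infty\|_\infty .
\]
\end{proposition}

\begin{proof}
\emph{The limit.}
Uniqueness follows from Lemma~\ref{lem:linear}(b).
Write $J_n=J(\psi^n)$.
By Proposition~\ref{prop:apriori} and~\eqref{eq:descent}, $\|\delta_n\|_2^2\le C_H(J_{n-1}-J_n)$.
For $n\ge k$ and each $i$, there is an $l\in(n-k,n]$ with $E_ie^{\psi^l}=1$. Hence
\begin{equation}\label{eq:residual}
\sum_i\|E_ie^{\psi^n}-1\|_2^2\le C_H(J_{n-k}-J_n).
\end{equation}
The right side tends to zero, so Lemma~\ref{lem:linear}(b) shows that $(\psi^n)$ is Cauchy in $L^2$.
Its limit $\psi^\infty$ obeys the bound of Proposition~\ref{prop:apriori} and satisfies $E_ie^{\psi^\infty}=1$.
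Economical decompositions of $\psi^n-\psi^0$ are uniformly bounded. A weak $L^2$ limit point of them shows that $\psi^\infty-\psi^0\in\Sigma$.

\emph{The rate in $L^2$.}
Put $V^n=\psi^n-\psi^\infty\in\Sigma$.
Then $\int V^ne^{\psi^\infty}dQ=\int V^n\,dQ$, so
\[
e_n:=J_n-J(\psi^\infty)=\int\bigl(e^{V^n}-1-V^n\bigr)e^{\psi^\infty}dQ .
\]
This quantity is within a factor $C_H$ of $\|V^n\|_2^2$.
Lemma~\ref{lem:linear}(b) and~\eqref{eq:residual} give $e_n\le C_H(e_{n-k}-e_n)$.
Since $e_n$ is nonincreasing, $\|V^n\|_2\le C_H\rho^n\|V^0\|_2$.

\emph{The rate in $L^\infty$.}
Follow an economical decomposition $g$ of $V^n$ through $k$ steps.
The update is~\eqref{eq:component} with $\psi^\infty$ in place of $\psi^0$, and all the functions involved are bounded by $C_H$.
Because $E_ie^{\psi^\infty}=1$, the mean value theorem gives
\[
|g_i^{\rm new}|\le C_H\sum_{j\ne i}E_i|g_j| .
\]
Throughout the $k$ steps, therefore, $\|g\|_\infty\le C_H\|V^n\|_\infty$ and $\|g\|_1\le C_H\|V^n\|_2$.
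Using~\eqref{eq:smoothing} in the same inequality, we get
\[
\|V^{n+k}\|_\infty\le C_H\theta(t)\|V^n\|_\infty+C_Ht\,\|V^n\|_2 .
\]
Choose $t$ with $C_H\theta(t)\le1/2$ and insert the $L^2$ rate.
This proves the claim for multiples of $k$, with a larger $\rho<1$.
The other $n$ follow because each $U_i$ is $2$-Lipschitz and fixes $\psi^\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:rate} with $\psi^0=-h$.
The measure $e^{\psi^\infty}Q=e^{\psi^\infty+h}P^0$ is feasible, and $\psi^\infty+h\in\Sigma$.
By~\eqref{eq:pythagoras}, it equals $P^\infty$.
This proves (ii) and the left inequality in~\eqref{eq:quasi}.

Let $G\in\Sigma$, $\psi=G-h$ and $H'=\|\psi\|_\infty$.
By uniqueness, the iteration started at $\psi$ has the same limit, so $\|\psi^\infty\|_\infty\le C(1+H')$.
If $H'\ge1$, this is at most $2CH'$.
If $H'<1$, both $\psi$ and $\psi^\infty$ are bounded by a constant $C$, and Lemma~\ref{lem:linear}(b) gives
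\[
\|\psi^\infty-\psi\|_\infty\le C\sum_i\|1-E_ie^\psi\|_\infty\le CH' .
\]
Taking the infimum over $G$ proves~\eqref{eq:quasi}.
In particular $\|\psi^\infty+h\|_\infty\le CH$, and Lemma~\ref{lem:linear}(a) gives (i).

Finally, $\psi^\infty$ is a function of $\phi$. The divergence in~\eqref{eq:quasiKL} therefore equals $\int(e^{\psi^\infty}-1-\psi^\infty)\,dQ$, which is within a factor $C_H$ of $\|\psi^\infty\|_2^2$.
Clearly $\|\psi^\infty\|_2\ge\dist_{L^2}(h,\Sigma)$.
Conversely, $e^{\psi^\infty}-1$ is orthogonal to $\Sigma$, so for every $G\in\Sigma$,
\[
C_H^{-1}\|\psi^\infty\|_2^2\le\int(e^{\psi^\infty}-1)\psi^\infty dQ=\int(e^{\psi^\infty}-1)(G-h)\,dQ\le C_H\|\psi^\infty\|_2\|G-h\|_2 .\qedhere
\]
\end{proof}

\subsection{Pairwise Transversal QoI Maps}

To \emph{censor} experiment $i$ on a set $A_i\subset\mathcal D_i$ is to report all outcomes in $A_i$ as a single symbol, as a sensor does for readings outside its range.

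\begin{corollary}[Transversality suffices]\label{cor:geometry}
Let $\Lambda\subset\mathbb R^p$ be open, let $P^0$ have a Lebesgue density, and let $\phi_i:\Lambda\to\mathbb R^{d_i}$ be locally Lipschitz.
Assume (A1), and assume that the Jacobian of $(\phi_i,\phi_j)$ has rank $d_i+d_j$ almost everywhere for all $i\ne j$.
Then for every $\varepsilon>0$ there are sets $A_i$ with $\mu_i(A_i)<\varepsilon$ such that the censored experiments satisfy (A1) and (A2), and hence the conclusions of Theorem~\ref{thm:main}.
\end{corollary}

The number of experiments is unrestricted.
On a connected domain, the rank condition holds for every family of real-analytic scalar QoI in which no two have everywhere parallel gradients.

\begin{proof}
By the coarea formula, the law of $(\phi_i,\phi_j)$ under $Q$ has a Lebesgue density. Hence $c_{ij}$ exists.
For almost every $x$, the integral $\int(c_{ij}(x,y)-t)^+d\mu_j(y)$ decreases to zero as $t\to\infty$.
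By Egorov's theorem, the convergence is uniform for all $j\ne i$ off a set $A_i$ with $\mu_i(A_i)<\varepsilon$.
After censoring, the pairwise density is unchanged where neither outcome is censored.
It is at most $1/\mu_j(A_j)$ where outcome $j$ is censored, and null sets $A_j$ can be ignored.
This gives (A2).
The inequalities $e^{-H}\Ppred\le\Pobs\le e^H\Ppred$ are preserved by push-forward, which gives (A1).
\end{proof}

\section{Stability of Approximate iDCI Solutions}\label{sec:approx}

\subsection{Inexact updates}

In practice, both densities in each update are estimated. The update then takes the form
\begin{equation}\label{eq:inexact}
\hat P^n=e^{\eta_n(\phi_i)}\,\frac{d\mu_i}{d(\hat P^{n-1}\circ\phi_i^{-1})}(\phi_i)\;\hat P^{n-1},\qquad i=i(n),\quad \hat P^0=P^0 .
\end{equation}
The errors $\eta_n$ may depend on the past in any way.
In particular, the estimated marginals need not be consistent with any measure on $\Lambda$.

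\begin{theorem}[Errors do not accumulate]\label{thm:inexact}
Assume (A1) and (A2). There is an $\varepsilon_H>0$ such that, if $\|\eta_n\|_\infty\le\varepsilon\le\varepsilon_H$ for all $n$, then
\[
\Bigl\|\log\frac{d\hat P^n}{dP^\infty}\Bigr\|_\infty\le C_H(\rho^n+\varepsilon)\qquad\text{for all } n .
\]
\end{theorem}

\begin{proof}
The functions $\hat\psi^n=\log(d\hat P^n/dQ)$ satisfy $\hat\psi^n=U_{i(n)}\hat\psi^{n-1}+\eta_n$, so they stay in $\psi^0+\Sigma$.
Put $\Delta=1+\|\psi^0-\psi^\infty\|_\infty\le C_H$.
By Proposition~\ref{prop:rate}, there is a multiple $m\le C_H$ of $k$ such that $m$ exact steps halve the uniform distance to $\psi^\infty$ from every point of $\psi^0+\Sigma$ within distance $\Delta$ of it.
The errors made in $m$ steps change the outcome by at most $2^m\varepsilon$.
So $a_l=\|\hat\psi^{lm}-\psi^\infty\|_\infty$ satisfies $a_{l+1}\le a_l/2+2^m\varepsilon$ whenever $a_l\le\Delta$.
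If $\varepsilon\le2^{-m-1}$, induction gives $a_l\le\Delta$ for all $l$, and then $a_l\le2^{-l}\Delta+2^{m+1}\varepsilon$.
The intermediate steps follow from the Lipschitz bound on $U_i$.
\end{proof}

Thus the joint solution inherits whatever uniform relative accuracy is attained for the individual marginals.

\subsection{Perturbed observations}

\begin{theorem}[Lipschitz stability and solvability]\label{thm:stability}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] Let $\tilde\mu_i$ be the marginals of another joint law satisfying (A1), and let $\tilde P^\infty$ be their iDCI solution. Then, for $1\le q\le\infty$,
\[
\Bigl\|\log\frac{d\tilde P^\infty}{dP^\infty}\Bigr\|_q\le C_H\sum_i\Bigl\|\frac{d\tilde\mu_i}{d\mu_i}-1\Bigr\|_q,
\qquad
\TV(\tilde P^\infty,P^\infty)\le C_H\sum_i\TV(\tilde\mu_i,\mu_i).
\]
\item[(ii)] There is an $\varepsilon_0>0$ with the following property. Probability measures $\tilde\mu_i=(1+b_i)\mu_i$ with $\|b\|_\infty\le\varepsilon_0$ admit a feasible measure if and only if $\sum_i\int u_i\,d\tilde\mu_i=0$ for every $u\in\N$. In that case (i) applies with $H+\log2$ in place of $H$.
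\end{enumerate}
\end{theorem}

By (ii), however many experiments are combined, nearby data are subject to only finitely many consistency conditions.

\begin{proof}
(i) By~\eqref{eq:change} with $A=e^{2H}$, Theorem~\ref{thm:main} applies to the second problem with constants $C_H$.
Hence $\tilde P^\infty=e^{\tilde\psi}Q$ with $\|\tilde\psi\|_\infty\le C_H$ and $\tilde\psi-\psi^\infty\in\Sigma$.
Since $E_ie^{\tilde\psi}=d\tilde\mu_i/d\mu_i$, the first bound is Lemma~\ref{lem:linear}(b).
The second follows from the case $q=1$, because both densities are bounded.

(ii) For necessity, integrate $Su=0$ against a feasible measure.
Conversely, the condition says that $b\in\N^\perp$, so $b=T_1g$ for some $g$, which is bounded by~\eqref{eq:regularity}.
The proof of Lemma~\ref{lem:linear}(b), with $w=1$, gives $\|Sg\|_\infty\le C\|b\|_\infty$. This is at most $1/2$ for small $\varepsilon_0$.
The measure $(1+Sg)Q$ then has marginals $\tilde\mu_i$, and its joint push-forward satisfies (A1) with $H+\log2$.
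\end{proof}

\subsection{Unbounded density ratios}

The product form survives under much weaker hypotheses.
The compactness condition below holds whenever $c_{ij}\in L^2(\mu_i\otimes\mu_j)$, for example for all nondegenerate Gaussian pairwise copulas. No censoring is needed.

\begin{theorem}[Product form without boundedness]\label{thm:Lq}
In place of (A1) and (A2), assume that $E_iE_j$ is compact on $L^2$ for all $i\ne j$, and that $h\in L^q$ for some $1\le q<\infty$.
Then $P^\infty=e^{Sg}P^0$ with $\|g\|_q\le C'(1+\|h\|_q)$, where $C'$ depends only on $q$ and $\Pobs$.
\end{theorem}

\begin{proof}
\emph{Step 1: a tail inequality.}
Normalized indicators of sets of vanishing measure tend weakly to zero in $L^2$.
So for each $\delta>0$ there is an $s>0$ such that $k^3\|E_i1_A\|_2^2\le\delta Q(A)$ whenever $A\in\sigma(\phi_j)$, $j\ne i$ and $Q(A)\le s$.

For an integrable tuple $g$, let $\tau(t)=\sum_jQ(|g_j|>t)$. Then $\tau(t)\le s$ for $t>t_0:=\|g\|_1/s$.
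Where $g_i>kt$, either $Sg>t$ or $g_j<-t$ for some $j\ne i$.
Hence, on $\{g_i>kt\}$, one of these $k$ events has conditional probability at least $1/k$ given $\phi_i$.
Markov's inequality for the first event and Chebyshev's for the others give
\begin{equation}\label{eq:tail}
\sum_iQ(g_i>kt)\le k^2Q(Sg>t)+\delta\tau(t),\qquad t> t_0 .
\end{equation}

\emph{Step 2: $\dist_{L^1}(g,\ker S)\le C'\|Sg\|_1$.}
If not, there are $g^n$ at distance $1$ from $\ker S$ with $\|g^n\|_1\le2$ and $\|Sg^n\|_1\to0$.
Apply~\eqref{eq:tail} to $\pm g^n$ and integrate over $t>2/s$. This gives
\[
\sum_i\int(|g_i^n|-2k/s)^+\,dQ\le k^3\|Sg^n\|_1+4k\delta .
\]
Since $\delta$ is arbitrary, $(g^n)$ is uniformly integrable.
By truncation and compactness, $(E_ig_j^n)_n$ is then relatively compact in $L^1$ for $i\neq j$.
Therefore $g_i^n=E_iSg^n-\sum_{j\ne i}E_ig_j^n$ converges along a subsequence.
The limit lies in $\ker S$, a contradiction.

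\emph{Step 3: existence.}
Minimize $J(Sg-h)$ over integrable $g$.
We have $J\ge\|\cdot\|_1$ and $J(-h)\le1+\|h\|_1$. So Step 2 provides a minimizing sequence with $\|g^n\|_1\le C'(1+\|h\|_1)$.
By the theorem of Koml\'os~\cite{Komlos67}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere.
Convexity and Fatou's lemma show that the limit $g$ is a minimizer obeying the same bound.
Varying $g_i$ by bounded functions gives $E_ie^{Sg-h}=1$.
By~\eqref{eq:pythagoras}, $P^\infty=e^{Sg}P^0$.

\emph{Step 4: moments.}
Since $\int e^{Sg-h}dQ=1$, we have $Q(Sg>t)\le e^{-t/2}+Q(h>t/2)$.
Since $P^\infty=e^{Sg}P^0$, we have $P^\infty(Sg<-t)\le e^{-t}$.
The measures $P^\infty$ and $Q$ have the same marginals, so
\[
Q(g_i<-k^2t)=P^\infty(g_i<-k^2t)\le e^{-t}+\sum_{j\ne i}Q(g_j>kt).
\]
Together with~\eqref{eq:tail}, this gives, for $t> t_0$,
\[
\tau(k^2t)\le2k^3\bigl(e^{-t/2}+Q(h>t/2)\bigr)+k\delta\,\tau(t).
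\]
Put $I(T)=\int_0^Tqt^{q-1}\tau(t)\,dt$. Multiplying by $qt^{q-1}$ and integrating yields
\[
k^{-2q}I(k^2T)\le kt_0^q+C'(1+\|h\|_q^q)+k\delta\, I(T).
\]
Take $\delta=k^{-2q-1}/2$, absorb the last term, and let $T\to\infty$.
\end{proof}

\section{Computational Approximations}\label{sec:comp}

The algorithm of~\cite{JBW26,BJS26} reweights one fixed set of samples.
The empirical measure of these samples occupies few cells of a joint histogram, but it can fill all pairwise histograms.
Our results therefore apply to the empirical measure itself.

Partition each $\mathcal D_i$ into cells of $\mu_i$-measure at least $1/B$.
Let $\beta$ be the uniform distance from $\log(dP^\infty/dP^0)$ to the sums $Sg$ in which each $g_i$ is constant on cells.
Draw independent samples $\lambda^{(1)},\dots,\lambda^{(M)}$ from $P^0$, and let $\hat\mu_i$ be the empirical measure of $N$ independent observations from $\mu_i$.
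Start with weights $r_l^0=1$.
At step $n$, with $i=i(n)$, multiply the weights of the samples in each cell $a\subset\mathcal D_i$ by
\[
\hat\mu_i(a)\Big/\Bigl(\frac1M\sum_{l:\ \phi_i(\lambda^{(l)})\in a}r_l^{n-1}\Bigr).
\]

\begin{theorem}[Uniform accuracy of the weights]\label{thm:samples}
Assume (A1). Assume also that $c_{ij}\le L$ for all $i\ne j$ and that $\N$ contains only constant tuples.
Let $0<\alpha<1$ and $\ell=\log(2B/\alpha)$.
If $M\ge C_HB^2\ell$ and $N\ge C_HB\ell$, then with probability at least $1-\alpha$, for all $n$,
\[
\max_{l\le M}\Bigl|\log r_l^n-\log\frac{dP^\infty}{dP^0}(\lambda^{(l)})\Bigr|
\le C_H\Bigl(\rho^n+\beta+\sqrt{B\ell/N}+\sqrt{B\ell/M}\Bigr).
\]
The constants depend only on $k$, $L$, $\Gamma$ and $H$.
\end{theorem}

The number of model evaluations thus grows like $B^2\log B$, whereas a joint histogram has up to $B^k$ cells.

\begin{proof}
Put $w=dP^\infty/dP^0$. By Theorem~\ref{thm:main}, $\|\log w\|_\infty\le C_H$.
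Give sample $l$ the mass $\nu(l)=w(\lambda^{(l)})/M$.
For cells $a\subset\mathcal D_i$ and $b\subset\mathcal D_j$ with $i\ne j$, write $\nu(a)$ and $\nu(a,b)$ for the masses of the corresponding events.
These are averages of independent nonnegative variables bounded by $C_H$. Their means are $\mu_i(a)$ and $P^\infty(a,b)\le C_H\mu_i(a)\mu_j(b)$.
By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ all cells satisfy
\begin{equation}\label{eq:bernstein}
\Bigl|\frac{\nu(a)}{\mu_i(a)}-1\Bigr|+\Bigl|\frac{\hat\mu_i(a)}{\mu_i(a)}-1\Bigr|\le\varepsilon,
\qquad
|\nu(a,b)-P^\infty(a,b)|\le\eta\,\mu_i(a)\mu_j(b),
\end{equation}
where $\varepsilon=C_H(\sqrt{B\ell/N}+\sqrt{B\ell/M})$ and $\eta=C_HB\sqrt{\ell/M}$.
Taking the constant in the hypotheses large makes $\varepsilon$ and $\eta$ as small as needed below.
The total mass $Z$ of $\nu$ satisfies $|Z-1|\le\varepsilon$.

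Consider the finite problem on $\{1,\dots,M\}$ whose QoI are the cell labels, whose initial measure is uniform, and in which $Q_M=\nu/Z$ plays the role of $Q$.
Propositions~\ref{prop:apriori} and~\ref{prop:rate} allow any bounded starting function, and so do the proofs of~\eqref{eq:quasi} and Theorem~\ref{thm:inexact}. We check their constants.

By~\eqref{eq:bernstein}, the pairwise densities of $Q_M$ are at most $C_H$.
Also, for every tuple $g$ of step functions,
\[
\Bigl|\int(Sg)^2d\nu-\int(Sg)^2dP^\infty\Bigr|\le(\varepsilon+\eta)\|g\|_2^2 .
\]
Since $\N$ contains only constants, $g$ can be made economical for $Q$ by adding constants with sum zero.
This keeps it a tuple of step functions and does not change $Sg$.
Then $\|g\|_2^2\le C_H\int(Sg)^2dP^\infty$, and for small $\varepsilon+\eta$ we get $\|g\|_2^2\le2C_H\int(Sg)^2d\nu$.
Hence the constant $\Gamma$ of the finite problem is at most $C_H$.

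The starting function of the finite problem is $\log Z-\log w(\lambda^{(l)})$.
Almost surely it is bounded by $C_H$ and lies within $\beta$ of a sum of step functions.
By~\eqref{eq:quasi}, the iDCI solution of the finite problem has log-density at most $C_H\beta$ in absolute value with respect to $Q_M$.
The algorithm is~\eqref{eq:inexact} for this problem, with errors $\log(\hat\mu_i(a)/Q_M(a))=O(\varepsilon)$.
Theorem~\ref{thm:inexact} therefore gives
\[
\max_l\bigl|\log r_l^n-\log w(\lambda^{(l)})+\log Z\bigr|\le C_H(\rho^n+\varepsilon+\beta).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Many Linear Experiments on a Polytope}

Let $a_1,\dots,a_k$ be pairwise nonparallel unit vectors that span $\mathbb R^p$.
Put $\phi_i(\lambda)=a_i\cdot\lambda$, and let $P^0$ be uniform on $\Lambda=\{\lambda:|a_i\cdot\lambda|\le1\text{ for all }i\}$.
Each hyperplane $a_i\cdot\lambda=\pm1$ contains a facet, so by convexity the predicted marginal densities are bounded below.
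Under (A1) we therefore have
\[
c_{ij}\le C_\Lambda\,e^{3H}/\sin\vartheta_{ij},
\]
where $\vartheta_{ij}$ is the angle between $a_i$ and $a_j$ and $C_\Lambda$ depends only on $\Lambda$.
The skewness of the level sets discussed in~\cite{BJS26} thus enters as the bound on the pairwise copula densities.
Theorems~\ref{thm:main}, \ref{thm:inexact} and~\ref{thm:stability} apply for every $k$ without censoring, although the joint law is singular for $k>p$.

\subsection{Three Gaussian Experiments with Two Parameters}

In~\cite{BJS26}, the maps $2\lambda_1+\lambda_2$, $2.5\lambda_1+0.5\lambda_2$ and $\lambda_1-\lambda_2$ are used two at a time, with nondegenerate Gaussian initial and data-generating distributions.
Consider all three together.
Theorem~\ref{thm:Lq} applies directly.

Now censor each output outside $[-T,T]$.
Two uncensored outputs confine $\lambda$ to a compact set, where both densities are bounded above and below.
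If only one output is uncensored, both laws have densities in that output that are bounded above and below on $[-T,T]$.
Both laws give positive mass to the event that all outputs are censored.
So (A1) holds, and the $c_{ij}$ are bounded.

Suppose that $\sum_iu_i(a_i\cdot\lambda)=0$, where the $a_i$ are the three coefficient vectors.
Differentiating, in the sense of distributions, along the level lines of two of the maps shows that the remaining $u_i$ is affine.
Censoring then forces it to be constant.
Hence Theorem~\ref{thm:samples} also applies.

\subsection{Limits of the Hypotheses}

No integrability condition on the $c_{ij}$ can replace the uniformity in (A2).
Take $\Lambda=\{1,2,\dots\}$, $\phi_1(x)=\lceil x/2\rceil$ and $\phi_2(x)=\lfloor x/2\rfloor$.
Let $Q$ have positive decreasing masses $q_x$, and let $P^0(x)$ be proportional to $e^{(-1)^x}q_x$.
Then (A1) holds with $H=2$.
The constraints determine the masses one after another, so $P^\infty=Q$.

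By~\eqref{eq:component} with $k=2$, we have $\psi^n=\psi^0+Sg$ with $\|g_i\|_\infty\le2n$.
Telescoping gives
\[
\sum_{x\le2m}(-1)^x\bigl(\psi^0+Sg\bigr)(x)=2m+g_2(m)-g_2(0).
\]
For $P^\infty$ the left side vanishes, so its factors are unbounded.
For $P^n$ with $n\ge1$, taking $m=4n$ shows that $|\psi^n(x)|\ge1/2$ for some $x\le8n$. Hence
\[
\|\log(dP^n/dP^\infty)\|_\infty\ge\tfrac12,\qquad \TV(P^n,P^\infty)\ge q_{8n}/3 .
\]
If $q_x$ is proportional to $x^{-2}$, convergence is not geometric even in total variation.

On the other hand, the cell of a point $x\ge2$ has product measure at most $2q_x$, and $c_{12}\le1/q_{x-1}$ there.
Given any finite increasing function $\Phi$ on $[0,\infty)$, rapid decay of $q_x$ therefore makes $\int\Phi(c_{12})\,d(\mu_1\otimes\mu_2)$ finite.
Parts (i) and (ii) of Theorem~\ref{thm:main} still fail.

The lower bound in (A1) cannot be dropped either.
Fitting uniform marginals to a triangular $2\times2$ table is the classical case in which the error decays only like $1/n$.

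\section{Conclusions and Future Work}\label{sec:conclusions}

The difference between DCI and iDCI is a copula of all the outputs, but the behavior of iDCI is controlled by the copulas of pairs.
Under (A1) and (A2), iDCI has the product form and the stability familiar from DCI.
It also converges geometrically, and its sampling requirements are those of pairwise histograms.

Three limitations remain.
First, the constants are not optimized: our estimates grow rapidly with $k$ and $H$, and they depend on the censored sets.
Second, (A2) excludes experiments that share a continuous output, and smooth experiments of full rank with $d_i+d_j>p$, such as those in the trommel example of~\cite{BJS26}.
Treating these appears to require conditional copulas, given the information common to two experiments.
Third, we have not estimated the smoothness of the factors, which determines the bias $\beta$ in Theorem~\ref{thm:samples}.
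For experimental design, the results suggest using $\theta$ and $\Gamma$ as criteria, since both can be assessed from predicted pairs of outputs.

\end{document}
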